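\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,booktabs}
\usepackage[colorlinks]{hyperref}

\def\x{\bm{x}}\def\y{\bm{y}}\def\z{\bm{z}}\def\v{\bm{v}}
\def\u{\bm{u}}\def\w{\bm{w}}\def\g{\bm{g}}\def\p{\bm{p}}\def\m{\bm{m}}
\def\ba{\bm{a}}\def\bb{\bm{b}}\def\bd{\bm{d}}\def\bxi{\bm{\xi}}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\U}{\mathcal U}
\newcommand{\K}{\mathcal K}
\newcommand{\B}{\mathcal B}
\newcommand{\mO}{\mathcal O}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gap}{gap}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
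\newtheorem{condition}{Condition}[section]
\newtheorem{remark}{Remark}[section]

\title{Doubly Smoothed Optimistic Gradients:\\ A Short Proof of Universality, with a Necessary Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Zheng, So and Li (2025) concerns Doubly Smoothed Optimistic Gradient Descent Ascent (DS-OGDA). It states that $T$ steps, taken without knowledge of the problem's structure, yield an $\mO(T^{-1/4})$-stationary point under one-sided convexity, concavity or a Kurdyka--\L{}ojasiewicz (K\L{}) inequality, and an $\mO(T^{-1/2})$-saddle point in the convex-concave case. We give a short, self-contained proof of both conclusions for the whole problem class. One clause of the statement has to change. The original gives the two players equal averaging weights, and we show that it is then false, even for strongly concave inner problems. We use instead a fixed schedule that changes the weights twice and needs no structural information. The proof consists of one contraction estimate and two telescoping sums, and its only auxiliary function is a Moreau envelope.
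\end{abstract}

\noindent\textbf{Keywords:} Minimax Optimization, Optimistic Gradients, Moreau Envelope

\section{Introduction}
We consider the problem
\begin{equation}\label{eq:P}
\min_{\x\in\X}\max_{\y\in\Y} f(\x,\y) \tag{P}
\end{equation}
for a smooth function $f$ and nonempty compact convex sets $\X\subseteq\R^n$ and $\Y\subseteq\R^d$. Most first-order methods for \eqref{eq:P} must be told whether the problem is convex-concave (C-C), nonconvex-concave (NC-C) or convex-nonconcave (C-NC), or on which side it satisfies a K\L{} inequality. Zheng, So and Li \cite{ZSL} proposed DS-OGDA as a \emph{universal} method, meaning that one step-size schedule serves all of these classes. Their Theorem~2.1 asserts the rates $\mO(T^{-1/4})$ in general and $\mO(T^{-1/2})$ for C-C problems, with identical parameters for the two players.

Their analysis descends from that of Smoothed GDA \cite{ZXSL}, through its extensions to K\L{} problems \cite{LZS} and to double smoothing \cite{DSGDA}. It uses three nested value functions, four solution maps, and a descent inequality with eight coefficients to be made positive. Several steps are imported from \cite{DSGDA}. More recent work streamlines this type of Lyapunov argument \cite{LNPZ}, or separates the contraction at a fixed proximal center from the motion of the center \cite{ZXS}. Those papers treat other, faster methods for NC-C problems. We know of no other proof for DS-OGDA.

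This paper makes two contributions.
\begin{enumerate}[label=(\roman*)]
\item \textbf{A short proof.} We prove both universal rates without invoking any earlier convergence result or error bound. The triangle inequality shows that the increments of the iterates are controlled by those of the proximal centers. When the averaging weights are small, all terms quadratic in the increments can therefore be absorbed at once. No dual function and no Lipschitz estimate for a solution map is needed.
\item \textbf{A correction.} Theorem~2.1 of \cite{ZSL} cannot be proved as printed, because its requirement $\beta_x=\beta_y\le\mO(T^{-1/2})$ on the averaging weights makes it false. We replace that requirement by the schedule \eqref{eq:schedule}. The iteration, the problem class, the stationarity measures and the rates are unchanged.
\end{enumerate}
Table~\ref{tab} summarizes the results.

\begin{table}[ht]
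\centering\small
\begin{tabular}{llll}
\toprule
Setting & Weights & Guarantee for the best iterate & Reference\\
\midrule
All classes & schedule \eqref{eq:schedule} & stationarity $\mO(T^{-1/4})$ & Theorem~\ref{thm:univ}(i)\\
C-C & schedule \eqref{eq:schedule} & duality gap $\mO(T^{-1/2})$ & Theorem~\ref{thm:univ}(ii)\\
K\L{} exponent $\theta$ & constant, tuned & stationarity $\mO(T^{-1/\max\{4\theta,2\}})$ & Theorem~\ref{thm:nc}\\
NC-C & equal, as in \cite{ZSL} & no convergence & Theorems~\ref{thm:quad}, \ref{thm:all}\\
C-C & equal, as in \cite{ZSL} & duality gap $\Omega(T^{-1/4})$ & Proposition~\ref{prop:bilinear}\\
\bottomrule
\end{tabular}
\caption{Worst-case behavior of DS-OGDA over $T$ steps.}\label{tab}
\end{table}

\noindent\textbf{Notation.} Let $\U=\X\times\Y$, let $D$ be its diameter, and let $\Delta=\max_\U f-\min_\U f$. Subscripts $x$ and $y$ select the two blocks of a vector in $\R^n\times\R^d$. We write $\proj_\K$ for the Euclidean projection onto a closed convex set $\K$, and $N_\K$ for its normal cone.

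\medskip
\noindent\textbf{Organization.} Section~\ref{sec:main} states the convergence results and Section~\ref{sec:proof} proves them. Section~\ref{sec:fail}, on which those proofs do not depend, gives the counterexamples. Section~\ref{sec:concl} concludes.

\section{Main Results}\label{sec:main}
Our assumptions and stationarity measures are those of \cite{ZSL}. The following is always in force.

\begin{assumption}\label{ass:smooth}
The function $f$ is continuously differentiable. Between any two points $(\x,\y)$ and $(\x',\y')$ of $\U$, each of $\nabla_{\x}f$ and $\nabla_{\y}f$ changes by at most $L(\|\x-\x'\|+\|\y-\y'\|)$, where $L>0$.
\end{assumption}
Hence the field $H=(\nabla_{\x}f,-\nabla_{\y}f)$ is $2L$-Lipschitz on $\U$.

\subsection{DS-OGDA}
The method keeps an iterate $\u=(\x,\y)$ and a proximal center $\w=(\z,\v)$. It takes optimistic steps on
\[
F(\u,\w)=f(\x,\y)+\frac r2\|\x-\z\|^2-\frac r2\|\y-\v\|^2 .
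\]
Starting from $\u^{-1}=\w^{-1}=\w^0=\u^0\in\U$, and writing $G^t=H(\u^t)+r(\u^t-\w^t)$, step $t\ge0$ is
\begin{equation}\label{eq:alg}
\begin{gathered}
\u^{t+1}=\proj_\U\big(\u^t-2\eta G^t+\eta G^{t-1}\big),\\
\z^{t+1}=\z^t+\beta_x(\x^t-\z^t),\qquad \v^{t+1}=\v^t+\beta_y(\y^t-\v^t).
\end{gathered}
\end{equation}
This is Algorithm~1 of \cite{ZSL} with $r_x=r_y=r$ and $\eta_x=\eta_y=\eta$. The \emph{weights} $\beta_x,\beta_y$ lie in $(0,1)$, so all $\u^t$ and $\w^t$ lie in $\U$.

\subsection{Convergence Results}
Let $\phi(\x)=\max_{\y\in\Y}f(\x,\y)$. For $r>L$, its Moreau envelope is
\[
q(\z)=\min_{\x\in\X}\Big\{\phi(\x)+\frac r2\|\x-\z\|^2\Big\},
\]
and we denote the minimizer by $\p(\z)$.

\begin{definition}[Stationarity measures]
A point $\u=(\x,\y)\in\U$ is an \emph{$\epsilon$-saddle point} ($\epsilon$-SP) if $\gap(\u):=\max_{\Y}f(\x,\cdot)-\min_{\X}f(\cdot,\y)\le\epsilon$. It is \emph{$\epsilon$-game stationary} ($\epsilon$-GS) if both $\dist(0,H_x(\u)+N_\X(\x))$ and $\dist(0,H_y(\u)+N_\Y(\y))$ are at most $\epsilon$. A point $\z\in\X$ is \emph{$\epsilon$-optimization stationary} ($\epsilon$-OS) if $\|\z-\p(\z)\|\le\epsilon$.
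\end{definition}

\begin{assumption}[Dual structure]\label{ass:dual}
Either (i) $f(\x,\cdot)$ is concave for every $\x\in\X$, or (ii) there are $\tau>0$ and $\theta\in(0,1]$ such that
\[
\tau\big(\phi(\x)-f(\x,\y)\big)^\theta\le\dist\big(0,H_y(\x,\y)+N_\Y(\y)\big)\qquad\text{on }\U.
\]
\end{assumption}

\begin{assumption}[Primal structure]\label{ass:primal}
The mirrored problem $\min_{\y\in\Y}\max_{\x\in\X}-f(\x,\y)$ satisfies Assumption~\ref{ass:dual}. That is, $f$ is convex in $\x$ or satisfies the K\L{} inequality in $\x$.
\end{assumption}

The three theorems of this section use the following parameters.

\begin{condition}[Parameters]\label{cond}
We take $r\ge8L$, $0<\eta\le1/(2r)$ and $0<\beta_x,\beta_y\le c$. Here $c\in(0,1)$ is a small constant, fixed in Section~\ref{sec:proof}, that depends only on the product $\eta r$.
\end{condition}
For example, $r=8L$ and $\eta=1/(16L)$ make $c$ an absolute constant. The values of $r$ and $\eta$ in \cite[Lemma~3.4]{ZSL} are also allowed. Implied constants below depend only on $r$, $\eta$, $D$, $\Delta$ and, in the K\L{} cases, $\tau$.

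\begin{theorem}[Universal complexity of DS-OGDA]\label{thm:univ}
Suppose that Assumption~\ref{ass:dual} or Assumption~\ref{ass:primal} holds. Given an integer $T>1$, run \eqref{eq:alg} with the following weights at step $t$:
\begin{equation}\label{eq:schedule}
(\beta_x,\beta_y)=
\begin{cases}
(cT^{-1/2},\,c), & t\le T/3,\\
(c,\,cT^{-1/2}), & T/3<t\le 2T/3,\\
(c,\,c), & t>2T/3.
\end{cases}
\end{equation}
Then some index $t\in\{1,\dots,T\}$ has both of the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item \textup{(General)} The iterate $\u^t$ is an $\mO(T^{-1/4})$-GS.
\item \textup{(C-C problems)} If $f$ is convex-concave, then $\u^t$ is an $\mO(T^{-1/2})$-SP.
\end{enumerate}
\end{theorem}

\begin{remark}
The parameters can be chosen from $L$ and $T$ alone. The run is a single loop with no restarts, and the index $t$ can be computed along the way. The lower bound on $\theta$ assumed in \cite{ZSL} is not needed.
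\end{remark}

The same estimates give the following results for constant weights.

\begin{theorem}[C-C problems]\label{thm:cc}
Let $f$ be convex-concave and $\beta_x=\beta_y=\beta$. Then the average of $\u^1,\dots,\u^T$ is an $\mO((\beta T)^{-1})$-SP, and one of these iterates is an $\mO((\beta T)^{-1/2})$-SP.
\end{theorem}
Thus the equal weights $\beta=cT^{-1/2}$ do give the C-C rate claimed in \cite[Theorem~2.1(ii)]{ZSL}, but for the average. The choice $\beta=c$ gives $\mO(T^{-1})$ for the average.

\begin{theorem}[NC-C and NC-K\L{} problems]\label{thm:nc}
Suppose that Assumption~\ref{ass:dual} holds. Put $\vartheta=1$ in case (i) and $\vartheta=\max\{\theta,1/2\}$ in case (ii). Take $\beta_y=c$ and $\beta_x=c'T^{1/(2\vartheta)-1}$, for a suitable $c'>0$ independent of $T$. Then for some $t\in\{1,\dots,T\}$, the iterate $\u^t$ is an $\mO(T^{-1/(4\vartheta)})$-GS and $\z^t$ is an $\mO(T^{-1/(4\vartheta)})$-OS.
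\end{theorem}
On compact sets, this recovers the rates of \cite[Theorem~2.3]{ZSL} and, by mirroring, those of \cite[Corollary~2.1]{ZSL}.

\section{Proof of Main Results}\label{sec:proof}
Replacing $(f,r,\eta)$ by $(f/r,1,\eta r)$ does not change the iterates. So we assume that
\[
r=1,\qquad \eta\le\tfrac12,\qquad H\text{ is }\tfrac14\text{-Lipschitz}.
\]
The letter $C$ denotes constants that depend only on $\eta$. In particular, they do not depend on $c$.

Fix a finite block $I$ of consecutive steps $t\ge1$ on which the weights are constant. Sums without limits run over $t\in I$. Put $\delta_t=\|\u^t-\u^{t-1}\|$, $\omega_t=\|\w^t-\w^{t-1}\|$, and
\[
e_t=\sum_{k=t-1}^{t+1}(\delta_k+\omega_k),\qquad
S=\sum\big(\beta_x\|\x^t-\z^t\|^2+\beta_y\|\y^t-\v^t\|^2\big).
\]
To measure stationarity, define
\[
\ba^t=\u^t-\eta(G^t-G^{t-1}),\qquad \bxi^t=(\ba^{t-1}-\ba^t)/\eta,\qquad \g^t=\bxi^t-(\u^t-\w^t).
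\]
Since $\u^t=\proj_\U(\ba^{t-1}-\eta G^{t-1})$ for $t\ge1$, we have
\begin{equation}\label{eq:normal}
\g^t-H(\u^t)=\bxi^t-G^t=(\ba^{t-1}-\eta G^{t-1}-\u^t)/\eta\in N_\X(\x^t)\times N_\Y(\y^t).
\end{equation}
Hence $\u^t$ is a $\|\g^t\|$-GS, and our task is to make $\g^t$ small. Because $H$ is Lipschitz,
\begin{equation}\label{eq:small}
\|\u^t-\ba^t\|+\|G^{t+1}-G^t\|+\|\bxi^t\|+\|\bxi^{t+1}\|\le Ce_t .
\end{equation}

\begin{lemma}[Increments]\label{lem:inc}
We have
\[
\sum e_t^2\le C(D^2+cS)\qquad\text{and}\qquad
\sum\big(\beta_x\|\g_x^t\|^2+\beta_y\|\g_y^t\|^2\big)\le C(D^2+S).
\]
\end{lemma}
\begin{proof}
The point projected in \eqref{eq:alg} is
\[
(1-2\eta)\u^t+\eta\u^{t-1}-2\eta H(\u^t)+\eta H(\u^{t-1})+2\eta\w^t-\eta\w^{t-1}.
\]
Subtract two consecutive steps. The projection is nonexpansive, so for $t\ge1$,
\[
\delta_{t+1}\le\big(1-\tfrac32\eta\big)\delta_t+\tfrac54\eta\,\delta_{t-1}+2\eta\,\omega_t+\eta\,\omega_{t-1}.
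\]
Take the $\ell^2$ norm over $t\in I$, written $\|\cdot\|_I$. Both sequences take values in $[0,D]$, so shifting an index by one changes such a norm by at most $D$. Therefore
\[
\|\delta\|_I\le(1-\eta/4)\|\delta\|_I+3\eta\|\omega\|_I+CD,
\]
which gives $\|\delta\|_I\le C(D+\|\omega\|_I)$. By \eqref{eq:alg}, $\sum\omega_{t+1}^2\le cS$, and the first claim follows. The sum in the second claim is at most $2S+2\sum\|\bxi^t\|^2$, so that claim follows from the first and \eqref{eq:small}.
\end{proof}

\subsection{Proof for Convex-Concave Minimax Problems}
The telescoping in $\ba^t$ below is a form of the usual energy argument for optimistic gradients \cite{MT,MOP}. Lemma~\ref{lem:inc} handles its error terms.

\begin{proposition}\label{prop:cc}
Let $f$ be convex-concave, let $\beta_x=\beta_y=\beta$ on $I$, and let $\bar\u$ be the average of $\u^t$ over $I$. Then
\[
|I|\gap(\bar\u)+\sum\|\g^t\|^2\le CD^2/\beta .
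\]
Moreover, $\gap(\u^t)\le D\|\g^t\|$ for every $t\ge1$.
\end{proposition}
\begin{proof}
For $\u=(\x,\y)\in\U$, convexity-concavity and \eqref{eq:normal} give
\begin{equation}\label{eq:gap}
f(\x^t,\y)-f(\x,\y^t)\le\langle H(\u^t),\u^t-\u\rangle\le\langle\g^t,\u^t-\u\rangle .
\end{equation}
This proves the last claim. For $t\in I$, the definitions show that $\langle\g^t,\u^t-\u\rangle$ equals
\[
\langle\bxi^t,\u^t-\ba^t\rangle
+\frac1\eta\langle\ba^{t-1}-\ba^t,\ba^t-\u\rangle
+\frac1\beta\langle\w^t-\w^{t+1},\w^{t+1}-\u\rangle
-(1-\beta)\|\u^t-\w^t\|^2 .
\]
The first term is at most $Ce_t^2$. The next two telescope, by $2\langle\bb-\bb',\bb'-\u\rangle\le\|\bb-\u\|^2-\|\bb'-\u\|^2$, and all $\ba^t$ and $\w^t$ are within $CD$ of $\u$. Now sum \eqref{eq:gap}, apply Jensen's inequality, and maximize over $\u$. With Lemma~\ref{lem:inc} we obtain
\[
|I|\gap(\bar\u)+(1-\beta)S/\beta\le CD^2/\beta+CcS .
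\]
For small $c$, this gives $|I|\gap(\bar\u)+S/(2\beta)\le CD^2/\beta$. The gap is nonnegative, so $S\le CD^2$. The second part of Lemma~\ref{lem:inc} then bounds $\sum\|\g^t\|^2$.
\end{proof}
Theorem~\ref{thm:cc} is the case $I=\{1,\dots,T\}$.

\subsection{Proof for Nonconvex Minimax Problems}
Write $\p^t=\p(\z^t)$ and $F^t=F(\u^t,\w^t)$. Let $\gamma_t=\phi(\x^t)-f(\x^t,\y^t)$ be the error in the inner maximization. Our Lyapunov function is
\[
V^t=4q(\z^t)-F^t .
\]
Subtracting the objective from a multiple of a value function is a known device; see \cite{YKH}. The estimate of $q$ below follows \cite{DD}, and its combination with $\gamma_t$ follows \cite{LJJ}. The next result uses no structural assumption.

\begin{proposition}[Descent estimate]\label{prop:nc}
We have
\[
\sum\big(\beta_x\|\g_x^t\|^2+\beta_y\|\g_y^t\|^2+\beta_x\|\z^t-\p^t\|^2\big)\le C\Big(D^2+\Delta+\beta_x\sum\gamma_t\Big).
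\]
\end{proposition}
\begin{proof}
\emph{Change in $F$.} The gradient of $F$ is $C$-Lipschitz on $\U\times\U$. At $(\u^t,\w^t)$ it equals $(G_x^t,-G_y^t,\z^t-\x^t,\y^t-\v^t)$. Expand to first order, and use \eqref{eq:small} to replace $G_y^t$ by $G_y^{t+1}$:
\[
F^t-F^{t+1}\le\langle G_x^t,\x^t-\x^{t+1}\rangle+\langle G_y^{t+1},\y^{t+1}-\y^t\rangle
+\beta_x\|\x^t-\z^t\|^2-\beta_y\|\y^t-\v^t\|^2+Ce_t^2 .
\]
By \eqref{eq:normal}, the two inner products do not decrease when $G$ is replaced by $\bxi$. By \eqref{eq:small}, they are then at most $Ce_t^2$. Hence
\begin{equation}\label{eq:F}
F^t-F^{t+1}\le\beta_x\|\x^t-\z^t\|^2-\beta_y\|\y^t-\v^t\|^2+Ce_t^2 .
\end{equation}

\emph{Change in $q$.} Using $\p^t$ as a candidate in the definition of $q(\z^{t+1})$ gives
\begin{align}
2q(\z^{t+1})-2q(\z^t)&\le\|\z^{t+1}-\p^t\|^2-\|\z^t-\p^t\|^2\notag\\
&=\beta_x\big(\|\x^t-\p^t\|^2-\|\x^t-\z^t\|^2-\|\z^t-\p^t\|^2\big)+\omega_{t+1}^2.\label{eq:q}
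\end{align}

\emph{Distance from $\x^t$ to $\p^t$.} The function $\psi=f(\cdot,\y^t)+\frac12\|\cdot-\z^t\|^2$ is $\frac34$-strongly convex on $\X$, and $\nabla\psi(\x^t)=G_x^t$. The definitions of $\phi$ and $q$ give $\psi(\p^t)\le q(\z^t)\le\psi(\x^t)+\gamma_t$. Using \eqref{eq:normal} again,
\begin{equation}\label{eq:eb}
\gamma_t\ge\psi(\p^t)-\psi(\x^t)\ge\langle\bxi_x^t,\p^t-\x^t\rangle+\tfrac38\|\x^t-\p^t\|^2\ge\tfrac14\|\x^t-\p^t\|^2-2\|\bxi^t\|^2 .
\end{equation}

\emph{Summation.} Add \eqref{eq:F} to twice \eqref{eq:q}, and insert \eqref{eq:eb}:
\[
\beta_x\|\x^t-\z^t\|^2+\beta_y\|\y^t-\v^t\|^2+2\beta_x\|\z^t-\p^t\|^2\le V^t-V^{t+1}+8\beta_x\gamma_t+Ce_t^2 .
\]
On $\X$ we have $\min_\U f\le q\le\max_\U f$, so any two values of $V^t$ differ by at most $C(D^2+\Delta)$. Summing over $I$ and applying Lemma~\ref{lem:inc},
\[
S+2\beta_x\sum\|\z^t-\p^t\|^2\le C(D^2+\Delta)+8\beta_x\sum\gamma_t+CcS .
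\]
For small $c$, the last term is at most $S/2$. The second part of Lemma~\ref{lem:inc} completes the proof.
\end{proof}

We now fix $c$ small enough for both propositions. Assumption~\ref{ass:dual} enters only through the bound
\begin{equation}\label{eq:dom}
\gamma_t\le K\|\g_y^t\|.
\end{equation}
In the concave case this holds with $K=D$, because \eqref{eq:normal} gives $f(\x^t,\y)-f(\x^t,\y^t)\le\langle\g_y^t,\y^t-\y\rangle$ for all $\y\in\Y$. In the K\L{} case it holds with $K=\max\{1,\Delta\}/\tau$, because $\gamma_t\le\max\{1,\Delta\}\gamma_t^\theta$ and $\tau\gamma_t^\theta\le\|\g_y^t\|$.

\begin{proof}[Proof of Theorem~\ref{thm:nc}]
The argument for \eqref{eq:dom} also gives $\gamma_t^\vartheta\le K\|\g_y^t\|$. Take $I=\{1,\dots,T\}$, $s=1/(2\vartheta)\le1$ and $R_y=\sum\|\g_y^t\|^2$. By H\"older's inequality,
\[
\beta_x\sum\gamma_t\le c'T^{s-1}K^{2s}\,T^{1-s}R_y^s\le c'K^{2s}(1+R_y).
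\]
For small $c'\le c$, the term $cR_y$ on the left of Proposition~\ref{prop:nc} absorbs this multiple of $R_y$. Hence $\beta_x\sum(\|\g^t\|^2+\|\z^t-\p^t\|^2)=\mO(1)$, and some summand is $\mO(T^{-s})$.
\end{proof}

\subsection{Proof of Universal Results}
\begin{proof}[Proof of Theorem~\ref{thm:univ}]
Choose $t^\star\in\{1,\dots,T\}$ to minimize $\|\g^t\|$. Since $\|\g^t\|\le CD$ always, we may assume $T\ge3$. The schedule splits $\{1,\dots,T\}$ into three blocks, each of length at least $\lfloor T/3\rfloor$.

(i) Under Assumption~\ref{ass:dual}, let $I$ be the first block, and put $R_x=\sum\|\g_x^t\|^2$ and $R_y=\sum\|\g_y^t\|^2$. By \eqref{eq:dom} and Cauchy--Schwarz, $\sum\gamma_t\le K\sqrt{TR_y}$. Proposition~\ref{prop:nc} becomes
\[
cT^{-1/2}R_x+cR_y\le C\big(D^2+\Delta+cK\sqrt{R_y}\big).
\]
Thus $R_y=\mO(1)$ and $R_x=\mO(\sqrt T)$, so $\|\g^{t^\star}\|^2\le(R_x+R_y)/|I|=\mO(T^{-1/2})$. Mirroring the problem only exchanges the two blocks of variables and the two weights in \eqref{eq:alg}. So under Assumption~\ref{ass:primal} the same argument applies with $I$ the second block.

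(ii) Proposition~\ref{prop:cc}, applied to the third block, gives $\gap(\u^{t^\star})\le D\|\g^{t^\star}\|=\mO(T^{-1/2})$.
\end{proof}

\section{Failure of Symmetric Parameters}\label{sec:fail}
We now explain why the statement in \cite{ZSL} had to change. Its part (i) is deduced there from Theorem~2.3 and Corollary~2.1 of that paper. However, the constants in the underlying error bound \cite[Proposition~3.3]{ZSL} blow up as $\beta_y\to0$, so those results do not apply when both weights are $\mO(T^{-1/2})$. Its part (ii) uses \cite[Lemma~3.2]{ZSL}, which bounds the smallest gap among the iterates by a quantity that controls only the gap of their average. We show that both conclusions fail.

In this section $\beta_x=\beta_y=\beta\in(0,1)$, and we drop Condition~\ref{cond} and the normalization $r=1$. For a field $h$ on a closed convex set $\K$, consider the recursion
\begin{equation}\label{eq:rec}
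\x^{t+1}=\proj_\K(\x^t-2\eta G^t+\eta G^{t-1}),\qquad \z^{t+1}=\z^t+\beta(\x^t-\z^t),
\end{equation}
where $G^t=h(\x^t)+r(\x^t-\z^t)$ and $\x^{-1}=\z^{-1}=\z^0=\x^0\in\K$. Symmetric DS-OGDA is the case $(\K,h)=(\U,H)$. The recursion also arises in a second way. Suppose that
\begin{equation}\label{eq:diag}
\X=\Y=\K,\qquad H(\x,\x)=(h(\x),h(\x))\ \text{ for }\x\in\K,\qquad \x^0=\y^0 .
\end{equation}
Then $\y^t=\x^t$ and $\v^t=\z^t$ for all $t$, and these sequences follow \eqref{eq:rec}. For any smooth $h$, the function $\langle h(\x),\x-\y\rangle$ satisfies the identity in \eqref{eq:diag} and is affine in $\y$. So concavity places no restriction on the field that a symmetric method sees.

Anagnostides et al.\ \cite{APSY} used the invariance of the diagonal to rule out efficient symmetric dynamics for nonconvex-nonconcave problems, assuming $\mathsf{PPAD}\ne\mathsf P$. Objectives of the form $\langle h(\x),\x-\y\rangle$ appear in hardness proofs for coupled constraints \cite{BCCF}. Cycling of the closely related damped proximal point method was studied in \cite{GLWM}.

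\begin{lemma}[Drift]\label{lem:drift}
Suppose that $2\eta r+\beta\le1$ and $\|h\|\le\rho r$ on $\K$. Then there are $\kappa\in(0,\beta/r]$ and points $\m^t$ with $\|\m^t-\x^t\|\le3\rho$, such that $\m^{t+1}=\m^t-\kappa h(\x^t)$ whenever $\x^{t+1}$ is an interior point of $\K$.
\end{lemma}
\begin{proof}
Put $\alpha=\eta r$ and $\bd^t=\x^t-\z^t$. Since $\z^{t+1}\in\K$, nonexpansiveness gives
\[
\|\bd^{t+1}\|\le(1-\beta-2\alpha)\|\bd^t\|+\alpha\|\bd^{t-1}\|+3\alpha\rho .
\]
By induction $\|\bd^t\|\le3\rho$, and so $\|\eta G^t\|\le4\alpha\rho\le2\rho$. Define
\[
\m^t=\frac{\alpha\z^t+\beta(\x^t+\eta G^{t-1})}{\alpha+\beta},\qquad \kappa=\frac{\eta\beta}{\alpha+\beta}.
\]
Then $\m^t$ is a convex combination of two points within $3\rho$ of $\x^t$. If $\x^{t+1}$ is interior, the projection is inactive, and $(\alpha+\beta)(\m^{t+1}-\m^t)=\alpha\beta\bd^t-\beta\eta G^t=-\beta\eta h(\x^t)$.
\end{proof}

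The parameters selected in \cite[Lemma~3.4]{ZSL} satisfy $r\ge74L$, $\eta r\le1/(8\sqrt5)$ and $\beta\le1/40$. They are therefore covered by the next two results. Let $\B_n$ be the closed unit ball of $\R^n$. Note that strong concavity in $\y$ implies both alternatives of Assumption~\ref{ass:dual}, with $\theta=1/2$.

\begin{theorem}[A fixed quadratic counterexample]\label{thm:quad}
Let $\X=\Y=\B_2\times\B_2$ and $f(\x,\y)=f_0(\x_1,\y_1)+200f_0(\x_2,\y_2)$, where
\[
f_0(\x,\y)=\langle A\x,\x-\y\rangle-\tfrac12\|\x-\y\|^2,\qquad A=\begin{pmatrix}-1&-1\\1&-1\end{pmatrix}.
\]
This $f$ is strongly concave in $\y$. Start from $\x_1=\x_2=\y_1=\y_2=(1,0)$. For all $r,\eta,\beta>0$ with $2\eta r+\beta\le1$, no iterate of symmetric DS-OGDA is an $\epsilon$-GS for any $\epsilon<1/2$.
\end{theorem}
\begin{proof}
The two factors evolve independently. Each satisfies \eqref{eq:diag} with $\K=\B_2$ and $h=\lambda A$, where $\lambda=1$ or $200$. The component of $A\x$ orthogonal to $\x$ has length $\|\x\|$, and normal vectors of the disc are radial. Hence $\dist(0,\lambda A\x+N_{\B_2}(\x))\ge\|\x\|$. It suffices to find one factor in which $\|\x^t\|\ge1/2$ for all $t$.

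If $r\le17$, take $\lambda=200$. Whenever $\|\x^t\|=1$, we have
\[
\langle2G^t-G^{t-1},\x^t\rangle\le-400+200\sqrt2+6r<0 .
\]
So the point being projected lies outside the disc, and $\|\x^{t+1}\|=1$.

If $r\ge17$, take $\lambda=1$ and apply Lemma~\ref{lem:drift} with $\rho=1/12$. We claim that $\|\m^t\|\ge3/4$ for all $t$, which gives $\|\x^t\|\ge1/2$. The claim holds whenever $\|\x^t\|=1$, in particular at $t=0$. If it holds at $t$ and $\|\x^{t+1}\|<1$, then $\m^{t+1}=\m^t-\kappa A\x^t$ and
\[
\langle A\x^t,\m^t\rangle\le-\|\m^t\|^2+\tfrac{\sqrt2}{4}\|\m^t\|\le0 .
\]
Thus $\|\m^{t+1}\|\ge\|\m^t\|$.
\end{proof}

For C-C problems we tune a bilinear coupling to the horizon, as Golowich et al.\ \cite{GPDO} did for the extragradient method.

\begin{proposition}[Lower bound for C-C problems]\label{prop:bilinear}
Let $r\ge1$, $2\eta r+\beta\le1$ and $T\ge1$. Put $\rho=\frac1{12}\min\{1,(\beta T)^{-1/2}\}$. Consider $f(x,y)=\rho xy/2$ on $[-1,1]^2$, which satisfies Assumption~\ref{ass:smooth} with $L=1$. Symmetric DS-OGDA started at $(1,0)$ has $\gap(\u^t)\ge\rho/8$ for all $t\le T$. For $\beta=\mO(T^{-1/2})$, this bound is $\Omega(T^{-1/4})$.
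\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:drift} to $(\U,H)$. At a boundary iterate, including $\u^0$, we have $\|\m^t\|\ge3/4$. The map $H$ is linear and skew-symmetric with norm $\rho/2$. So if $\u^{t+1}$ is interior,
\[
\|\m^{t+1}\|\ge\|\m^t-\kappa H\m^t\|-\kappa\|H(\u^t-\m^t)\|\ge\|\m^t\|-\tfrac32\beta\rho^2\ge\|\m^t\|-\frac1{96T}.
\]
Hence $\|\m^t\|\ge1/2$ and $\|\u^t\|\ge1/4$ for $t\le T$. Finally, $\gap(x,y)=\rho(|x|+|y|)/2$.
\end{proof}

It remains to rule out larger step sizes. The next result shows that no bounded symmetric parameters give a dimension-free rate, even if they are tuned to the instance. We use two classical theorems.
\begin{enumerate}[label=(\alph*)]
\item (Benyamini and Sternfeld \cite{BS}.) The closed unit ball $\B$ of $\ell^2$ has a Lipschitz self-map $\Psi$ with $\inf_{\x\in\B}\|\x-\Psi(\x)\|>0$.
\item (Wells \cite{W}; see \cite[Theorem~1]{ALM}.) Let $E\subseteq\R^k$, $M>0$ and $\Gamma:E\to\R^k$. Suppose that for all $\ba,\bb\in E$,
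\[
0\le\tfrac12\langle\Gamma(\ba)+\Gamma(\bb),\bb-\ba\rangle+\tfrac M4\|\ba-\bb\|^2-\tfrac1{4M}\|\Gamma(\ba)-\Gamma(\bb)\|^2 .
\]
Then some function on $\R^k$ with $M$-Lipschitz gradient vanishes on $E$ and has gradient $\Gamma$ there.
\end{enumerate}
Our use of (b) to realize a Lipschitz field as a normal derivative follows \cite{ALM}.

\begin{theorem}[All symmetric parameters]\label{thm:all}
There are absolute constants $L_0,\epsilon_0>0$ such that the following holds for every $T\ge1$ and $\Lambda>0$. There is a problem on $\X=\Y=\B_n$, for some $n$, that has $L,\Delta\le L_0$ and is $1$-strongly concave in $\y$, on which symmetric DS-OGDA started at the origin finds no $\epsilon_0$-GS in $T$ steps, for any $r,\eta\in(0,\Lambda]$ and $\beta\in(0,1)$.
\end{theorem}
\begin{proof}
Take $\Psi$ from (a), let $2\epsilon_0$ be the infimum there, and put $M=1+\operatorname{Lip}(\Psi)$. Let $\Pi_n$ project $\ell^2$ onto its first $n$ coordinates. The field $h_n(\x)=\x-\Pi_n\Psi(\x)$ is $M$-Lipschitz on $\B_n$.

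Apply (b) to $E=\{(\x,\x):\x\in\B_n\}$ and $\Gamma(\x,\x)=(h_n(\x),-h_n(\x))$. The inner product in (b) vanishes, so the hypothesis is just the Lipschitz bound on $h_n$. Subtract $M\|\x-\y\|^2$ from the resulting function and call the difference $f_n$. Then $f_n$ is $M$-strongly concave in $\y$, satisfies Assumption~\ref{ass:smooth} with $L=3M$, and satisfies \eqref{eq:diag} with $h=h_n$. Since $\|\nabla f_n(0)\|\le\sqrt2$, its oscillation $\Delta$ is bounded independently of $n$.

As $\x-h_n(\x)\in\B_n$, every $\bb\in N_{\B_n}(\x)$ has $\langle\bb,h_n(\x)\rangle\ge0$, and hence $\|h_n(\x)+\bb\|\ge\|h_n(\x)\|$. So if $(\x,\x)$ is an $\epsilon_0$-GS of $f_n$, then $\|h_n(\x)\|\le\epsilon_0$.

Suppose that for every $n$ some admissible parameters produce such a point at a time $t_n\le T$. Pass to a subsequence on which $t_n$ is constant and the parameters converge. On $\R^n$ we have $\proj_{\B_n}=\proj_\B$. Also, $\x_n\to\x$ in $\ell^2$ implies $h_n(\x_n)\to\x-\Psi(\x)$. By induction on $t$, the $t$-th iterates of \eqref{eq:rec} therefore converge in $\ell^2$ along the subsequence. The limit at time $t_n$ is a point $\x\in\B$ with $\|\x-\Psi(\x)\|\le\epsilon_0$, a contradiction.
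\end{proof}

\section{Conclusion}\label{sec:concl}
The universal rates stated in \cite{ZSL} follow from a bound on increments, the usual optimistic energy, and the Lyapunov function $4q-F$. They hold on the full problem class, with parameters that depend only on $L$ and $T$. They do not hold with identical parameters for the two players. Letting each proximal center be the slower one for a third of the run, and moving both at the same speed for the last third, is enough to obtain them.

\end{document}
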